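# Distance and Rate Limits for Initialization-Independent Sum-Product Decoding without Degree-One Nodes

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Shibuya showed that the Mooij–Kappen condition for convergence of sum-product decoding holds only on trees. In this letter, we bound what any better condition can achieve, even one that uses the received word. We treat binary parity-check matrices with all row and column weights at least two, on symmetric channels whose log-likelihood ratio is finite and has an exponential moment. If the rate is bounded away from zero and the minimum distance exceeds a suitable constant times $\log n$, then with high probability exponentially many codewords attract the messages. Moreover, the supremum $R^*$ of the rates at which, with high probability, all initial messages converge to the point masses of the transmitted codeword is strictly below capacity. It satisfies $2\beta/(1+3\beta)\le 1-R^*\le 2\beta$, where $\beta$ is the Bhattacharyya parameter.

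**key words:** sum-product decoding, initial messages, spectral radius, cycle codes, LDPC codes

## 1. Introduction

A standard way to guarantee convergence of the sum-product algorithm is to prove that its messages have one limit, whatever their initial values. Mooij and Kappen [1] obtained this conclusion when a certain matrix has spectral radius below one. Shibuya [2] proved that, for decoding of binary linear codes, their condition is equivalent to the absence of cycles in the factor graph.

The condition examined in [2] is only sufficient, and it ignores the received word. One may therefore hope for a better condition that applies to good codes and typical received words. Some improvement is possible: Pfister and Vontobel [3] proved global convergence for cycle codes, whose columns all have weight two. If all columns have weight at least three, it is well known that every codeword is an attracting fixed point. Irregular LDPC codes lie between these cases, since columns of weight two can destabilize a wrong codeword.

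In this letter, we bound the conclusion of [1] itself, and hence every condition that implies it. We assume that all row and column weights are at least two, with no upper bound on them. The channel is of the type specified in Sect. 2.1, with capacity $I$ and Bhattacharyya parameter $\beta$. We prove the following.

1. For every $\delta>0$ there is a $K$ such that every long $[n,k]$ code with minimum distance at least $K\ln n$ has, with high probability, at least $2^{k-\delta n}$ attracting codewords (Theorem 1).
2. If, with probability tending to one, all initial messages converge to the point masses of the transmitted codeword, then the asymptotic rate $R$ satisfies $R/(1-R)\le I(1+\beta)/(2\beta)$ (Theorem 2).
3. For every integer $d\ge3$ with $(d-1)\beta<1$, such convergence is attained at rate $1-2/d$, with minimum distance $\Omega(\log n)$ (Theorem 3).

For $\beta<1/2$, the third result shows that the order $\log n$ in the first is optimal. It also matches the redundancy in the second as $\beta\to0$. On the binary symmetric channel (BSC) with crossover probability $p\to0$, the least redundancy is thus $(4+o(1))\sqrt p$, whereas Shannon's limit is $(1+o(1))\,p\log_2(1/p)$.

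The threshold $(d-1)\beta=1$ is known for maximum-likelihood decoding of regular cycle codes on the BSC [4], [5]. It is also the stability threshold of density evolution, which bounds the MAP threshold of random ensembles [6]. Our converse results concern individual matrices with arbitrary degrees. Our construction attains the threshold for the block error of sum-product decoding from arbitrary initial messages.

Section 2 introduces a weighted form of the Mooij–Kappen matrix. Sections 3 and 4 contain the bounds on distance and rate, Sect. 5 gives the construction, and Sect. 6 concludes.

## 2. A Weighted Mooij–Kappen Matrix

### 2.1 Sum-Product Decoding

Let $H=[h_{\mu i}]$ be a parity-check matrix of a binary $[n,k]$ code $C$. Put $A_\mu:=\{i\mid h_{\mu i}=1\}$ and $B_i:=\{\mu\mid h_{\mu i}=1\}$. **Throughout, $|A_\mu|\ge2$ and $|B_i|\ge2$.**

The channel is memoryless, binary-input and output-symmetric. Let $\lambda_i:=\ln\bigl(p(y_i|0)/p(y_i|1)\bigr)$, and let $M(s):=\mathbb E e^{-s\lambda_1}$ under input $0$. We assume that $\lambda_1$ is finite and not almost surely zero, and that $M(-s)<\infty$ for some $s>0$. This includes the BSC and the Gaussian channel, and excludes the erasure channel. We write $h$ for the binary entropy function, and measure $h$ and $I$ in bits.

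We have $\mathbb E\lambda_1>0$ and
$$0<q_0:=\Pr[\lambda_1<0]<\beta:=M(1/2)<1 .$$
Tilting the law of $\lambda_1$ by $e^{-\lambda_1/2}/\beta$ gives a symmetric law of finite positive variance. The central limit theorem for this law yields the usual estimate
$$\Pr[\lambda_1+\dots+\lambda_\ell\le-1]\ge\beta^{\ell+o(\ell)}.\tag{1}$$

We represent the check-to-variable messages by $r_{\mu\to i}:=m_{\mu\to i}(1)/m_{\mu\to i}(0)$. Their initial values are arbitrary numbers in $(0,\infty)$. The parallel update is
$$\bar r_{\mu\to i}=\frac{\sum_{|S|\text{ odd}}\prod_{j\in S}s_{j\to\mu}}{\sum_{|S|\text{ even}}\prod_{j\in S}s_{j\to\mu}},\qquad s_{j\to\mu}:=e^{-\lambda_j}\prod_{\nu\in B_j\setminus\{\mu\}}r_{\nu\to j},\tag{2}$$
where $S$ runs over subsets of $A_\mu\setminus\{i\}$.

The messages *converge to* $c\in C$ if each normalized $m_{\mu\to i}$ tends to the point mass at $c_i$. We call $c$ *attracting* if this happens for a nonempty open set of initial messages.

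Put $\lambda^c_i:=(-1)^{c_i}\lambda_i$. Since $c$ satisfies all checks, inverting $r_{\mu\to i}$ whenever $c_i=1$ maps trajectories for $\lambda$ to trajectories for $\lambda^c$. We may therefore assume that the zero codeword is transmitted, so that the $\lambda_i$ are i.i.d.

### 2.2 Attracting Codewords

Let $\Gamma$ be the multigraph whose vertices are the checks and whose edges are the columns of weight two. A cycle of $\Gamma$ is the support of a codeword. Hence the girth of $\Gamma$, taken to be infinite for a forest, is at least the minimum distance of $C$.

An *arc* $e$ is an oriented edge, and $\bar e$ is its reverse. A *walk* is a nonempty sequence of consecutive arcs in which $\bar e$ never immediately follows $e$. It is *closed* if its first arc may follow its last. We write $\lambda(P)$ for the sum of $\lambda$ along a walk $P$, with multiplicities.

For $|B_i|=|B_j|=2$, define
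$$A(\lambda)_{\mu\to i,\nu\to j}:=1_{A_\mu\setminus\{i\}}(j)\,1_{B_j\setminus\{\mu\}}(\nu)\,e^{-\lambda_j}.$$
This is a principal submatrix of the zero-one matrix of [2], with weighted columns. Denote its spectral radius by $\rho(\lambda)$, with $\rho(\lambda)=0$ if $\Gamma$ has no edges.

Identify $\mu\to i$ with the edge $i$ oriented away from $\mu$. Then powers of $A(\lambda)$ count weighted walks, and their row sums give
$$\rho(\lambda)^L\le\sum_{P\text{ of length }L}e^{-\lambda(P)}.\tag{3}$$
Their diagonal entries show that a closed walk with $\lambda(P)<0$ forces $\rho(\lambda)>1$.

For cycle codes, the next lemma corresponds to the zeta function criterion of [3].

**Lemma 1:** Let $c\in C$.

1. If $\rho(\lambda^c)<1$, then $c$ is attracting. If, in addition, all columns have weight two, then all initial messages converge to $c$.
2. If some initial messages converge to $c$, then $\rho(\lambda^c)\le1$.

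(proof) We may take $c=0$.

(1) The denominator of Eq. (2), multiplied by $\sum_js_{j\to\mu}$, contains every term of the numerator. Hence
$$\bar r_{\mu\to i}\le \Phi(r)_{\mu\to i}:=\sum_{j\in A_\mu\setminus\{i\}}s_{j\to\mu}.$$
The map $\Phi$ is a polynomial with nonnegative coefficients, and $\Phi(0)=0$ because $|B_j|\ge2$. Only variables of degree two contribute to its linear part, which therefore has spectral radius $\rho(\lambda)$. Thus $\Phi^t(r)\to0$ for all small $r$. If all columns have weight two, then $\Phi$ is linear and this holds for all $r$. By monotonicity, $\Phi^t(r)$ dominates the messages at time $t$.

(2) Fix $\epsilon\in(0,1)$. The denominators in Eq. (2) tend to one. Hence the messages to variables of degree two eventually satisfy $\bar r\ge(1-\epsilon)A(\lambda)r$. They are positive and tend to zero, so $(1-\epsilon)\rho(\lambda)<1$. Let $\epsilon\to0$. ∎

## 3. Codes of Large Minimum Distance

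### 3.1 Preliminary Observation

We need many codewords that have a clear majority of zeros on every long walk of $\Gamma$. To find them at an arbitrarily small positive rate, we give up a little entropy in exchange for concentration. This is in the spirit of the decompositions of Austin [7] and Eldan [8]. The passage from relative entropy to concentration follows Marton [9].

**Lemma 2:** For every $\delta>0$ there are $\tau\in(0,1)$ and $K_0$ such that the following holds for all large $n$. Let $\mathcal P$ be a family of at most $4n^2$ subsets of $\{1,\dots,n\}$, each of size $L\ge K_0\ln n$. Then every binary linear $[n,k]$ code has at least $2\cdot2^{k-\delta n}$ codewords $c$ with
$$\sum_{i\in P}(-1)^{c_i}\ge\tau L\quad\text{for all }P\in\mathcal P.\tag{4}$$

(proof) Identify $\mathbb F_2^n$ with $\{\pm1\}^n$, and write $\mathrm{Ent}$ for entropy in nats. If a random vector $\sigma$ lies in a set $U$ with probability at least $1-1/n$, then conditioning on whether it does gives
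$$\mathrm{Ent}(\sigma)\le\ln(4|U|).\tag{5}$$
Choose $\epsilon\in(0,1/2)$ and $\kappa>0$ with $1-h(1/2-\epsilon)+\kappa/\ln2<\delta$.

Let $T$ consist of the vectors with $\sum_{i\in P}\sigma_i\ge\epsilon L$ for all $P\in\mathcal P$. By Hoeffding's inequality, independent signs of mean $2\epsilon$ fall outside $T$ with probability at most $4n^2e^{-\epsilon^2L/2}$. This is at most $1/n$ for large $K_0$, so Eq. (5) gives $|T|\ge2^{nh(1/2-\epsilon)}/4$. Some coset of the code meets $T$ in a set $S$ with $|S|\ge2^{k-n}|T|$.

For a distribution $\omega$ on $S$, let $\xi(\omega)$ be its mean vector. Choose $\omega$ to maximize
$$\Psi(\omega):=\mathrm{Ent}(\omega)+\kappa\|\xi(\omega)\|_2^2,$$
and put $\xi:=\xi(\omega)$. Comparison with the uniform distribution gives $\mathrm{Ent}(\omega)\ge\ln|S|-\kappa n$.

The entropy has infinite inward slope at the boundary of the simplex, so $\omega$ has full support. Stationarity then gives $\omega(\sigma)\propto e^{2\kappa\langle\xi,\sigma\rangle}$ on $S$. Consequently, every distribution $\omega'$ on $S$ satisfies
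$$0\ge\Psi(\omega')-\Psi(\omega)=\kappa\|\xi(\omega')-\xi\|_2^2-\mathrm{KL}(\omega'\|\omega).$$
Taking for $\omega'$ the conditional distribution on the event below, we obtain, for $t>0$ and $\|u\|_2^2\le L$,
$$\omega\{\sigma\mid\langle u,\sigma-\xi\rangle\le-t\}\le e^{-\kappa t^2/L}.\tag{6}$$

Draw $\sigma,\sigma'$ independently from $\omega$. Their coordinatewise product is a codeword. Let a subscript $P$ denote restriction to $P$. Since $S\subset T$, the Cauchy–Schwarz inequality gives $\|\xi_P\|_2^2\ge\epsilon^2L$.

Apply Eq. (6) with $t=\epsilon^2L/3$, first to $\sigma'$ with $u=\xi_P$, and then to $\sigma$ with $u=\sigma'_P$. Except with probability $2e^{-\kappa\epsilon^4L/9}$,
$$\langle\sigma'_P,\sigma\rangle\ge\langle\xi_P,\sigma'\rangle-t\ge\|\xi_P\|_2^2-2t\ge\epsilon^2L/3 .$$
For large $K_0$, the product $\sigma\sigma'$ therefore satisfies Eq. (4), with $\tau=\epsilon^2/3$, with probability at least $1-1/n$. Its entropy is at least $\mathrm{Ent}(\omega)$. By Eq. (5), the number of codewords satisfying Eq. (4) is at least
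$$2^{k-n(1-h(1/2-\epsilon))}e^{-\kappa n}/16,$$
which exceeds $2\cdot2^{k-\delta n}$ for large $n$. ∎

### 3.2 Number of Attracting Codewords

**Theorem 1:** For every $\delta>0$ there are $K$ and $n_0$, depending only on $\delta$ and the channel, with the following property. Let $H$ have all row and column weights at least two. If $n\ge n_0$ and $C$ has minimum distance at least $K\ln n$, then, with probability at least $1-1/n$, at least $2^{k-\delta n}$ codewords are attracting.

(proof) Take $\tau$ and $K_0$ from Lemma 2. The function
$$\tfrac{1+\tau}2\ln M(s)+\tfrac{1-\tau}2\ln M(-s)$$
vanishes at $s=0$, where its derivative is $-\tau\mathbb E\lambda_1<0$. Fix $s\in(0,1)$ at which it takes a value $-a<0$. Put $L:=\lceil\max(K_0,4/a)\ln n\rceil$, and choose $K$ so that $K\ln n>2L$.

The girth of $\Gamma$ exceeds $2L$. Hence a walk of length $L$ has distinct edges and is determined by its two end vertices. There are at most $4n^2$ such walks, and we apply Lemma 2 to their edge sets.

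Let $c$ satisfy Eq. (4). We have $M(s)\le1\le M(-s)$. By Eq. (3), subadditivity of $t\mapsto t^s$ and Markov's inequality,
$$\Pr[\rho(\lambda^c)\ge1]\le\sum_P\mathbb Ee^{-s\lambda^c(P)}\le4n^2e^{-aL}\le\frac1{2n}.$$
By Markov's inequality again, with probability at least $1-1/n$, at least half of these codewords have $\rho(\lambda^c)<1$. They are attracting by Lemma 1. ∎

**Corollary 1:** Consider matrices with all row and column weights at least two, whose codes have rate bounded away from zero and minimum distance growing faster than $\log n$. Any condition on $(H,y)$ that guarantees a limit independent of the initial messages holds with probability at most $1/n$ for large $n$.

Corollary 1 makes no assumption on what that limit is.

## 4. An Upper Bound on the Rate

Call $R$ *globally achievable* if there is a sequence of matrices as in Sect. 2.1, with $n\to\infty$ and $\liminf k/n\ge R$, for which, with probability tending to one, all initial messages converge to the transmitted codeword. Let $R^*$ be the supremum of these rates, or zero if there are none.

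### 4.1 Columns of Weight Two

The following lemma combines the degree averaging of Alon, Hoory and Linial [10] with a second-moment argument of the kind used on trees by Lyons and Pemantle [11].

**Lemma 3:** Let $D>1+1/\beta$. There are $g_0$ and $\delta_0>0$, depending only on $D$ and the channel, such that every graph with average degree at least $D$ and girth at least $g_0$ satisfies $\Pr[\rho(\lambda)>1]\ge\delta_0$.

(proof) Since $D>2$, deleting vertices of degree at most one does not decrease the average degree. It does not increase $\rho$ either. So we assume that all degrees $d_v$ are at least two.

*Step 1: a random walk.* Let $N$ be the number of arcs. Choose $e_1$ uniformly, and each $e_{t+1}$ uniformly among the arcs that may follow $e_t$. This process is stationary; denote its law by $\pi$. Let $v_t$ be the head of $e_t$, and put
$$F:=\ln(D-1)+2,\qquad f_t:=\min\{\ln(d_{v_t}-1),F\}.$$
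The function $x\ln\frac{x-1}{D-1}$ is convex on $[2,\infty)$. Its tangent at $D$, together with $D/(D-1)<2$, gives
$$x\min\Bigl\{\ln\frac{x-1}{D-1},\,2\Bigr\}\ge\frac D{D-1}(x-D).$$
Summing over $x=d_v$ yields $\mathbb E_\pi f_1\ge\ln(D-1)$.

Fix $\theta$ with $\ln(1/\beta)<\theta<\ln(D-1)$. Call a walk *spread* if $f_1+\dots+f_t\ge\theta t$ for every $t$ up to its length. By the maximal ergodic theorem, the integral of $f_1-\theta$ over the infinite walks that are not spread is nonpositive. Hence a walk of any length is spread with probability at least
$$\delta_1:=\frac{\ln(D-1)-\theta}{F-\theta}>0 .$$

*Step 2: noisy walks.* By Eq. (1), we can fix integers $\ell$ and $W$ such that
$$q:=\Pr\Bigl[\sum_{t=1}^\ell\lambda_t\le-1,\ \sum_{t=1}^\ell|\lambda_t|\le W\Bigr]$$
satisfies $a:=qe^{\theta\ell}>1$. Choose $J_0\ge1$ with
$$e^Fq^{-1}\sum_{j\ge J_0}a^{-j}\le(\delta_1/4)^2 .$$
Put $t_0:=(J_0+W+1)\ell$ and $t_1:=t_0+(W+1)\ell$. Choose $J$ with $L:=J\ell>t_1$ and $a^{-J}e^{Ft_1}\le\delta_1/4$, and let $g_0:=2L+1$.

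Divide each walk of length $L$ into $J$ blocks of length $\ell$. Call it *noisy* if every block satisfies the event defining $q$. Put
$$X(P):=q^{-J}\,1[P\text{ is spread and noisy}],\qquad Z:=\sum_P\pi(P)X(P).$$
Then $\mathbb EZ\ge\delta_1$ and $Z\le q^{-J}$.

*Step 3: a potential.* Suppose that $\rho(\lambda)\le1$. No closed walk has a negative sum, so the minimum $\varphi(e)$ of $\lambda(P)$ over walks ending with $e$ exists. Put
$$z(e):=\tfrac12\bigl(\varphi(e)-\varphi(\bar e)+\lambda_e\bigr),$$
so that $z(e)+z(\bar e)=\lambda_e$. If distinct arcs $e,e'$ have the same head, then $\varphi(\overline{e'})\le\varphi(e)+\lambda_{e'}$ and $\varphi(\bar e)\le\varphi(e')+\lambda_e$. Adding these gives $z(e)+z(e')\ge0$.

Thus each vertex is the head of at most one arc with $z<0$. Moreover, along any walk,
$$z(e_{t+1})\le z(e_t)+\lambda_{e_{t+1}}.\tag{7}$$

On a noisy walk, at least $W+1$ whole blocks together with one partial block have a negative sum. By Eq. (7), each noisy walk is therefore of one of two types.

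- If $z(e_{t_0})\le0$, then $z(e_t)<0$ for all $t\ge t_1$. Going backwards, $e_L$ determines $(e_{t_1},\dots,e_L)$.
- If $z(e_{t_0})>0$, then $z(\bar e_t)\le\lambda_{e_t}+\dots+\lambda_{e_{t_0}}-z(e_{t_0})<0$ for all $t\le J_0\ell$. Going forwards, $e_1$ determines the first $J_0$ blocks.

*Step 4: the two contributions to $Z$.* The suffix $(e_{t_1},\dots,e_L)$ of a spread walk has $\pi$-probability at most $N^{-1}e^{-\theta L+Ft_1}$. At most $N$ suffixes occur in the first type. This type therefore contributes at most $a^{-J}e^{Ft_1}\le\delta_1/4$.

For a walk $u$ of length $J_0\ell$ beginning with $e$, put
$$Y(u):=\sum_{P\text{ extends }u}\pi(P\mid e_1=e)X(P).$$
The second type contributes at most
$$Z':=\frac1N\sum_e\Bigl(\sum_{u\text{ begins with }e}Y(u)^2\Bigr)^{1/2}.$$
Note that $Z'$ is defined for every $\lambda$.

Suppose that two walks agree in exactly $j\ge J_0$ complete initial blocks. By the girth assumption they share no edge after separating, so both are noisy with probability at most $q^{2J-j-1}$. Also, given its first arc, the random walk follows a specified spread walk for $j$ blocks with probability at most $e^{F-\theta j\ell}$. Hence, for each $e$,
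$$\mathbb E\sum_uY(u)^2\le\sum_{j\ge J_0}q^{-j-1}e^{F-\theta j\ell}\le(\delta_1/4)^2 .$$
Thus $\mathbb EZ'\le\delta_1/4$. Altogether,
$$\delta_1\le\mathbb EZ\le\delta_1/2+q^{-J}\Pr[\rho(\lambda)>1],$$
and we may take $\delta_0:=q^J\delta_1/2$. ∎

Lemma 1 leaves the case $\rho=1$ undecided. The next lemma shows that we can ignore it.

**Lemma 4:** If $\Pr[\rho(\lambda)>1]\to0$ along a sequence of graphs, then the girth tends to infinity and $\Pr[\rho(\lambda)=1]\to0$.

(proof) A cycle of length $\ell$ has a negative sum with probability at least $q_0^\ell$. This proves the first claim.

For a connected component $G$, let $\rho_G$ be the corresponding spectral radius, and put $p_G:=\Pr[\rho_G>1]$. By independence, $\prod_G(1-p_G)\to1$, so $\sum_Gp_G\to0$. Trees have $\rho_G=0$. In any other component, fix a cycle $\gamma$, of length $\ell$.

For $e\in\gamma$, the value $\rho_G$ is strictly decreasing in $\lambda_e$. Indeed, only the 2-core of $G$ contributes to $\rho_G$. If the core is $\gamma$, then $\rho_G=e^{-\lambda(\gamma)/\ell}$. Otherwise its non-backtracking matrix is irreducible [12], and the Perron–Frobenius theorem applies.

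Fix $\eta\in(0,1/2)$ with $2^{h(\eta)}q_0^{1-\eta}<\beta$. Let $E$ be the event that at least $\eta\ell$ edges of $\gamma$ have $\lambda_e\ge0$. For large girth, Eq. (1) gives
$$\Pr[E^c]\le\bigl(2^{h(\eta)}q_0^{1-\eta}\bigr)^\ell\le\Pr[\lambda(\gamma)\le-1]\le p_G .$$
Now resample $\lambda_e$ at a uniformly chosen edge of $\gamma$, which preserves the law of $\lambda$. On $E\cap\{\rho_G=1\}$, this makes $\rho_G>1$ with probability at least $\eta q_0$. Hence $\Pr[\rho_G=1]\le\bigl(1+1/(\eta q_0)\bigr)p_G$. Summing over $G$ completes the proof. ∎

### 4.2 General Case

**Theorem 2:** For matrices with all row and column weights at least two,
$$R^*\le\frac{I(1+\beta)}{I(1+\beta)+2\beta}<I .$$

(proof) Take a sequence that globally achieves $R$, and let $n_2$ be the number of columns of weight two. By Lemmas 1 and 4, with probability tending to one,
$$\rho(\lambda)<1\quad\text{and}\quad\rho(\lambda^c)\ge1\ \text{ for all }c\in C\setminus\{0\}.$$
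Hence the decoder that outputs the unique $c$ with $\rho(\lambda^c)<1$ has vanishing block error probability. This decoder reads only the $n_2$ channel outputs at columns of weight two. Fano's inequality gives
$$k\le In_2+o(n).\tag{8}$$

Fix $D>1+1/\beta$. By Lemmas 3 and 4, every component of $\Gamma$ eventually has average degree below $D$. A component with $v$ vertices is either a tree, with $v-1$ edges, or has $v$ at least the girth, which tends to infinity. In both cases it has at most $(D/2+o(1))(v-1)$ edges.

The sum of $v-1$ over all components is the rank of the columns of weight two, which is at most $n-k$. Therefore
$$n_2\le(D/2+o(1))(n-k).\tag{9}$$
Combining Eqs. (8) and (9), and letting $D$ decrease to $1+1/\beta$, gives the first inequality.

For the second, the standard inequality $I+\beta\ge1$ [13] gives $I(1+\beta)/(2\beta)<I/\beta\le I/(1-I)$. ∎

## 5. Application to Cycle Codes

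We now show that Theorems 1 and 2 are nearly attained. The main difficulty is that the walks needed in Eq. (3) are longer than the girth, and can reuse edges with very negative $\lambda_e$.

**Theorem 3:** Let $d\ge3$ be an integer with $(d-1)\beta<1$. Then the rate $1-2/d$ is globally achievable by cycle codes with row weights at most $d$ and minimum distance $\Omega(\log n)$.

(proof) Take an even number $N$ of vertices with $d$ half-edges each, and pair the half-edges uniformly at random. Put $g:=\lfloor\frac12\log_{d-1}N\rfloor$. Delete all edges on cycles of length at most $g$. Their expected number is $O((d-1)^g)=O(\sqrt N)$.

Let $\Gamma$ be the 2-core of what remains, and let $H$ be its incidence matrix. The minimum distance exceeds $g$, and $n\le dN/2$. With high probability, $k\ge dN/2-N-o(N)$. It suffices to prove that $\Pr[\rho(\lambda)\ge1]\to0$ over both $\Gamma$ and $\lambda$. Markov's inequality then selects a deterministic sequence of graphs, and Lemma 1 applies.

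*Step 1: weights.* By continuity, choose $\epsilon>0$, $s\in(1/2,1)$ and $\alpha<1$ such that $w_e:=e^{\epsilon-\lambda_e}$ satisfies
$$(d-1)\,\mathbb Ew_e^{1/2}\le\alpha,\qquad(d-1)\,\mathbb Ew_e^s\le\alpha .$$
Fix $b\in(1/s,2)$ and put $L:=\lceil\ln^2N\rceil$. All walks below have length at most $L$. The weight $w(P)$ is the product of the $w_e$ along $P$.

Let $E$ be the event that every walk with distinct edges has weight at most $N^b$. Markov's inequality with exponent $s$ gives $\Pr[E^c]=O(N^{1-bs})=o(1)$.

Call a walk *simple* if it repeats no arc. Let $T$, $V$ and $U$ be the total weights of all walks, of simple walks, and of simple closed walks, respectively. A walk that is not simple arises from a shorter walk by inserting a simple closed walk at one of at most $L$ positions. Hence
$$T\le V+LUT.\tag{10}$$

*Step 2: repeated edges.* In a simple walk, call a step *fresh* if its edge has not been used before, and *repeated* otherwise. A fresh step is *returning* if it ends at a previously visited vertex. Suppose that there are $a$ fresh steps, $x$ returning steps and $j$ maximal runs of repeated steps.

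Each such run immediately follows a returning step, so $j\le x$. A simple closed walk can be rotated to begin with a cycle. The step closing this cycle is returning. It is not followed by a repeated step, which would either backtrack or reuse the first arc. For this rotation, we thus have $j\le x-1$ and $a>g$.

Each repeated run has distinct edges. Therefore, on $E$,
$$w(P)\le N^{bj}\prod_{e\text{ fresh}}w_e.\tag{11}$$

*Step 3: counting.* The *trace* of a walk is the subgraph that it covers. To generate a trace with parameters $(a,x)$, choose the first half-edge in $dN$ ways, and the returning steps in at most $L^x$ ways. Each later fresh step has at most $d-1$ possible starting half-edges, or at most $dL$ if the previous fresh step was returning.

Expose the pairing in this order. Each designated step returns with conditional probability at most $dL/(dN-2L)\le2L/N$. The expected number of traces is thus at most
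$$dN(d-1)^a(2dL^3/N)^x .$$

A trace has $a-x+1$ vertices and at most two leaves. Its vertices of degree at least three therefore have total degree at most $6x$. A simple walk has a choice only when leaving such a vertex, which it does at most $6x$ times. Allowing for the first arc and the length, each trace supports at most $2L^2d^{6x}$ simple walks.

With $\Lambda:=2d^7L^3$, the expected number of simple walks with parameters $(a,x)$ is consequently at most
$$N^{1-x}(d-1)^a\Lambda^{x+1}.\tag{12}$$

*Step 4: fractional moments.* We have $\Lambda N^{b/2-1}\to0$. By Eqs. (11) and (12) and subadditivity of the square root,
$$\mathbb E\bigl[V^{1/2}1_E\bigr]\le\sum_{a\ge1,\,x\ge0}\alpha^aN^{1-x}\Lambda^{x+1}N^{bx/2}=O(N\Lambda),$$
$$\mathbb E\bigl[U^{1/2}1_E\bigr]\le L\sum_{a>g,\,x\ge1}\alpha^aN^{1-x}\Lambda^{x+1}N^{b(x-1)/2}=O(L\Lambda^2\alpha^g).$$
The factor $L$ accounts for rotations, and the last bound is $N^{-\Omega(1)}$.

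With high probability, therefore, $V\le N^3$ and $LU\le1/2$. Equation (10) then gives $T\le2N^3$, and Eq. (3) gives
$$\rho(\lambda)^L\le e^{-\epsilon L}T\le2N^3e^{-\epsilon L}<1 .$$
∎

**Corollary 2:** For the matrices and channels of Sect. 2.1,
$$\frac{2\beta}{1+3\beta}\le1-R^*\le2\beta .$$

(proof) The lower bound follows from Theorem 2 and $I\le1$. The upper bound is trivial if $\beta\ge1/2$. Otherwise, apply Theorem 3 with $d=\lceil1/\beta\rceil$. ∎

For example, on the BSC with $p=10^{-3}$, Theorems 2 and 3 give $0.875\le R^*\le0.893$, while the capacity is about $0.989$.

## 6. Conclusion

For parity-check matrices without rows or columns of weight one, on the channels of Sect. 2.1, we have bounded how far the tree restriction of [2] can be relaxed. At positive rate, no condition can guarantee a unique limit on typical received words once the minimum distance exceeds a suitable constant times $\log n$. Convergence of all initial messages to the transmitted codeword requires redundancy $(2+o(1))\beta$ as $\beta\to0$, and cycle codes attain this value.

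The exact value of $R^*$ for a fixed channel remains open. We have not treated columns of weight one. The rate bound also concerns convergence to point masses, and does not cover finite limits that merely give correct hard decisions.
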